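# Large networks of reinforcement-learning agents pair off and select the efficient equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where Boltzmann $Q$-learning leads when $n$ agents learn both whom to play with and what to play, starting from a random initial condition. For every symmetric game with nonnegative payoffs and positive diagonal, all but a vanishing fraction of the agents end up in closed pairs as $n\to\infty$. Larger stars are therefore rare. If coordinating on one action pays more than any other outcome, as in the stag hunt, almost all pairs converge to that action, however risky it is and however seldom it is played at first. Finally, we locate the exploration rate at which this selection breaks down. It is an explicit constant times $\ln n/(n\ln\ln n)$, far above the rate at which the uniform network becomes stable.

## I. Introduction

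In an adaptive network, links determine what the agents learn, and learning determines which links survive [1]. Two questions are asked of such systems: which structure forms, and which behavior prevails on it. Both are usually approached through stability. When many states are stable, however, one also needs to know which of them attract typical initial conditions.

Kianercy and Galstyan [2], building on Refs. [3,4], derived replicator equations for $Q$-learners who choose a partner and an action together. Assuming that the action does not depend on the partner, they analyzed three agents and argued that stars are stable for any number of agents. In simulations they saw that larger stars have smaller basins. They left open what happens without that assumption. Stars are also the stable outcomes in the urn model of Kious and Tarrès [5]. In a discounted urn model, Skyrms and Pemantle [6] showed that vanishing noise favors pairs over stars.

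For behavior, the basic test is the stag hunt, in which one equilibrium is efficient and the other is safe. Without partner choice, the risk-dominant equilibrium is selected under rare mutations [7] and has the larger replicator basin [8]. Efficiency can be restored by lucky random matches [9], by choice of location [10], or by a limit on the number of links [11]. These theorems concern the stationary law of a process with rare mutations. For reinforcement learning, simulations in Ref. [6] indicate that fast network adaptation also favors efficiency.

Here we answer both questions for the unfactorized deterministic equations of Ref. [2], in the limit of many agents. The network condenses abruptly into pairs, and the pairs play the efficient equilibrium. In particular, the initial conditions that lead to nearly optimal welfare fill a fraction of the state space that tends to one. To our knowledge this is the first proof that partner choice makes replicator learning efficient from typical initial conditions. We also find the sharp exploration threshold for this outcome.

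The mechanism is a race. A reciprocated link reinforces itself and, left alone, would blow up in finite time. We show that the network is essentially the greedy matching of these blow-up times, and that efficient links are the fastest. The argument needs no potential function.

Section II sets up the model and states the reduction to a race. Sections III and IV treat learning without and with exploration, and Sec. V concludes. The reduction is proved in the appendices.

## II. Coevolving networks with random initial conditions

There are $n$ agents and $m\ge1$ actions. When two agents choose each other, one who plays $i$ against $j$ receives $a_{ij}$. An unreciprocated choice pays nothing. We assume throughout that

$$a_{ij}\ge0,\qquad a_{ii}>0 .$$

Any game takes this form when the constant $C_I$ added to the payoffs in Ref. [2] is large enough. Write $A=(a_{ij})$, $a_+=\max a_{ij}$ and $a_0=\min_i a_{ii}/m$.

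Agent $x$ chooses partner $y\ne x$ and action $i$ with probability

$$p^i_{xy}=W^i_{xy}/Z_x,\qquad W^i_{xy}=e^{q^i_{xy}},\qquad Z_x=\sum_{y,i}W^i_{xy}.$$

The scaled $Q$ values evolve by

$$\dot q^i_{xy}=\sum_j a_{ij}p^j_{yx}-Tq^i_{xy}, \tag{1}$$

where $T\ge0$ is the exploration rate. The induced equation for $p$ is Eq. (4) of Ref. [2]. We call $W^i_{xy}$ a *weight*, and put $W_{xy}=\sum_iW^i_{xy}$ and $c_{xy}=W_{xy}/Z_x$.

The initial weights $\xi^i_{xy}=W^i_{xy}(0)$ are independent, and $\xi^i_{xy}$ has the law of a fixed positive variable $\xi^i$. We assume the following for every $i$, with $\xi^1,\dots,\xi^m$ independent.

- **(A1)** $P(\xi^1+\dots+\xi^m>\lambda r)=o(P(\xi^i>r))$ as $r\to\infty$, for every $\lambda>1$.
- **(A2)** $P(\xi^i>r)\ge e^{-Cr}$ for $r\ge1$.
- **(A3)** $q=\ln\xi^i$ has a density $e^{-V_i}$ with $V_i\in C^1(\mathbb R)$, and $|q|+\sup_{|u|\le1}|V_i'(q+u)|$ has a finite exponential moment.

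By (A1), all moments of $\xi^i$ are finite. Put $\mu=\sum_iE\xi^i$. There are two main examples.

*Dirichlet initial conditions.* Here $\xi^i$ is Gamma with shape $\alpha_i>0$ and unit scale. Action $i$ is initially played with frequency about $\alpha_i/\mu$, which may be as small as we like. If all $\alpha_i=1$, the initial strategies are uniform on their simplices, so probabilities are basin volumes.

*Gaussian initial conditions.* Here the $q^i_{xy}(0)$ are identically distributed Gaussians of any positive variance. Condition (A1) follows from the standard fact that $P(\sum_j\xi^j>r)\sim mP(\xi^1>r)$ for lognormal variables [12].

"With high probability" means with probability tending to one as $n\to\infty$. A statement holds for *almost every agent* if, with high probability, it fails for only $o(n)$ agents. The constants $c,C>0$ and the error terms are uniform over agents and links. We write $\ell=\ln n$.

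### A. Reduction to a race between links

Put $s=t/n$, $\theta=nT$, $z_x=Z_x/n$ and $\rho(s)=e^{-\theta s}$. Primes on functions of time denote $d/ds$. A *link* is an unordered pair $e=\{x,y\}$. Its weights $X_i=W^i_{xy}$ and $Y_i=W^i_{yx}$ satisfy

$$(\ln X_i)'=\frac{(AY)_i}{z_y}-\theta\ln X_i,\qquad(\ln Y_i)'=\frac{(AX)_i}{z_x}-\theta\ln Y_i. \tag{2}$$

We write $|X|=\sum_iX_i$. The *free link* is Eq. (2) with both $z_x$ and $z_y$ replaced by

$$\bar z(s)=\sum_iE(\xi^i)^{\rho(s)}+\beta s,\qquad\beta=\frac1\mu\sum_{i,j}a_{ij}\,E\xi^i\,E\xi^j .$$

Let $\tau_e(u)\in(0,\infty]$ be its explosion time when the initial weights of $e$ are all multiplied by $e^u$. We call $u$ the *shift*. Put

$$\tau_e=\tau_e(0),\qquad\Lambda_u(s)=nP(\tau_e(u)\le s),\qquad\Lambda=\Lambda_0 .$$

The $\tau_e$ are independent and identically distributed. The *greedy matching* $M$ scans the links in increasing order of $\tau_e$, and keeps each link that is disjoint from those already kept.

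We use three facts repeatedly.

**(F1)** For every weight, $q/\rho$ is nondecreasing. This follows from $A\ge0$.

**(F2)** Let $u>0$, and consider times with $\rho\ge1/2$. As long as $z_x,z_y\ge e^{-u/2}\bar z$, the link lies below the free link with shift $u$. As long as $z_x,z_y\le e^{u/2}\bar z$, it lies above the free link with shift $-u$.

Indeed, Eq. (2) is cooperative. By the comparison principle [13], its solution increases with the initial weights and decreases with $z_x,z_y$. Moreover, multiplying all weights and both normalizers by $e^{\pm u\rho(s)}$ preserves the equation.

**(F3)** With high probability, for all $x$ and all $s\ge0$,

$$z_x(s)\ge\sum_iE(\xi^i)^{\rho(s)}-n^{-1/3}.$$

This is shown at the start of Appendix B.

We say that the race is *sharp at* $s_*=s_*(n)$ if $n^{-o(1)}\le s_*=O(1/\ell)$, $\theta s_*\to0$, and for every $\eta\in(0,1)$,

$$\Lambda((1-\eta)s_*)\to0,\qquad\Lambda((1+\eta)s_*)\to\infty .$$

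**Proposition.** *Suppose the race is sharp at $s_*$. Then almost every agent belongs to a link $e=\{x,y\}\in M$ with the following properties, for some $s_e=(1+o(1))s_*$.*

*(a) $Z_x-W_{xy}$ and $Z_y-W_{yx}$ are at most $2\mu n$ for $s\le s_e$.*

*(b) $W_{xy},W_{yx}\ge\exp(n^{0.9})$ at $s=s_e$.*

*(c) For all $t\ge ns_e$, both $1-c_{xy}$ and $1-c_{yx}$ are at most $ne^{-g(t)}$, where*

$$g(t)=\min\Big\{n^{0.8}+\frac{a_0}4(t-ns_e),\ \frac{a_0}{4T}\Big\}\ge n^{0.8}.$$

*Moreover, for each fixed $\eta>0$, almost every agent has $\max_yc_{xy}\le n^{-1+o(1)}$ for all $s\le(1-\eta)s_*$.*

Here $1/T=\infty$ if $T=0$. We call a link with properties (a)–(c) *closed*.

## III. Learning without exploration

### A. Pairs rather than stars

**Theorem 1.** *Let $T=0$. There is a time $t_*=O(n/\ln n)$ such that, for each $\eta>0$, almost every agent $x$ behaves as follows. Up to time $(1-\eta)t_*$ it has $\max_yc_{xy}\le n^{-1+o(1)}$. From time $(1+\eta)t_*$ on, it has a fixed partner $y$ with $c_{xy},c_{yx}\ge1-o(1)$. As $t\to\infty$, both $c_{xy}$ and $c_{yx}$ tend to $1$.*

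Thus stars with three or more agents contain only $o(n)$ agents in total. The theorem holds even if play within a pair never converges. The case $m=1$ is the link dynamics of Ref. [2] for agents who all use the same pure action.

*Proof.* It suffices to show that the race is sharp. Let $\sigma(\xi)$ be the explosion time of

$$X_i'=X_i(AY)_i,\qquad Y_i'=Y_i(AX)_i$$

from the initial vector $\xi\in(0,\infty)^{2m}$. It is nonincreasing in each coordinate and homogeneous of degree $-1$. Comparing the largest weight and $\min(X_1,Y_1)$ with scalar equations $w'=Cw^2$ gives

$$\frac1{C\max_k\xi_k}\le\sigma(\xi)\le\frac1{a_{11}\min(X_1(0),Y_1(0))}. \tag{3}$$

Each level set of $\sigma$ meets each ray once, so $\sigma$ has no atoms. Choose $\sigma_*$ with $P(\sigma\le\sigma_*)=1/n$. The upper bound in Eq. (3) and (A2) give $\sigma_*=O(1/\ell)$. The lower bound and the finiteness of all moments give $\sigma_*\ge n^{-o(1)}$.

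We claim that for each $\lambda>1$,

$$P(\sigma\le r/\lambda)=o(P(\sigma\le r))\qquad\text{as }r\to0. \tag{4}$$

The set $D=\{\sigma\le r\}$ is increasing and is contained in $\{\max_k\xi_k\ge R\}$, where $R=1/(Cr)$. Suppose $\sigma(\xi)\le r/\lambda$, that is, $\xi/\lambda\in D$. Then for some $k$ we have $\xi_k/\lambda\ge R$, and dividing $\xi_k$ alone by $\lambda$ gives a vector in $D$.

Fix $k$ and condition on the other coordinates. This event then requires $\xi_k\ge\lambda R'$ for some $R'\ge R$ such that $\xi_k>R'$ implies $\xi\in D$. By (A1), its conditional probability is $o(1)$ times that of $D$, uniformly in $R'\ge R$. Summing over $k$ proves Eq. (4).

At $T=0$ we have $\bar z=\mu+\beta s$ and $\int_0^{\tau_e}ds/\bar z=\sigma$. Hence Eq. (4) shows that the race is sharp at $s_*=\mu\sigma_*$. Apply the Proposition and put $t_*=ns_*$. ∎

### B. Equilibrium selection

**Theorem 2.** *Let $T=0$, and suppose that $a_{11}>a_{ij}$ for all $(i,j)\ne(1,1)$. Then almost every agent $x$ has a partner $y$ with $p^1_{xy}\to1$ and $p^1_{yx}\to1$ as $t\to\infty$. In particular, the long-run average payoff is $a_{11}-o(1)$ with high probability, and $a_{11}$ is the largest possible value.*

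The hypothesis holds, after labeling the actions, in every two-action coordination game whose pure equilibria have different payoffs. Risk dominance plays no role.

*Proof.* Since $a_{11}>a_{i1}$ for $i\ne1$, there are $K,\nu>0$ with the following property. If a probability vector $\pi$ has $\pi_j\le e^{-K}\pi_1$ for all $j\ne1$, then $(A\pi)_1-(A\pi)_i\ge\nu$ for all $i\neq1$.

Call a link *aligned* when all the differences $q^1_{xy}-q^i_{xy}$ and $q^1_{yx}-q^i_{yx}$, $i\ne1$, are at least $K$. On an aligned link, each difference $\Delta$ satisfies

$$\dot\Delta\ge\nu\min(c_{xy},c_{yx})-T\Delta. \tag{5}$$

At $T=0$, alignment therefore persists, and on a closed link all the differences tend to infinity. It remains to show that only $o(n)$ closed links fail to become aligned.

A game played on an unaligned link has an outcome other than $(1,1)$ with probability at least $1/(1+e^K)$. So there is a constant $\hat a\in(0,a_{11})$ such that both expected payoffs are at most $\hat a$. By (F3), a link that is never aligned obeys

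$$|X|',\ |Y|'\le\Big(\frac{\hat a}\mu+o(1)\Big)|X||Y|. \tag{6}$$

Let $\sigma_1(U_0,V_0)$ be the explosion time of $U'=V'=UV$ from $(U_0,V_0)$. If the link is closed, then by (b) the solution of Eq. (6) with equality explodes by time $s_e+o(s_*)$. Fix $\lambda>1$ with $\lambda^3\hat a<a_{11}$. For large $n$ we conclude that

$$\sigma_1(|X(0)|,|Y(0)|)\le\lambda\hat a\sigma_* .$$

By (A1), $P(|X(0)|>r)\le CP(\lambda X_1(0)>r)$ for all $r$, and likewise for $Y$. The function $\sigma_1$ is monotone and homogeneous, and $\sigma\le\sigma_1(X_1(0),Y_1(0))/a_{11}$ by comparison. The last displayed event therefore has probability at most

$$C^2P\big(\sigma_1(X_1(0),Y_1(0))\le\lambda^2\hat a\sigma_*\big)\le C^2P(\sigma\le\sigma_*/\lambda)=o(1/n),$$

by Eq. (4). Markov's inequality completes the proof. ∎

### C. Two-action games

Three comparisons show what drives Theorem 2. Consider a coordination game with

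$$a=a_{11}-a_{21}-a_{12}+a_{22}>0,\qquad b=a_{12}-a_{22}<0 .$$

Its mixed equilibrium is $p_*=-b/a$. Suppose that $p_*>1/2$, so that the efficient action is risk dominated, and take uniform initial strategies.

*A large population is needed.* Two agents who both start below $p_*$ converge to action 2. For $n=2$ the efficient basin thus has volume at most $1-p_*^2$, which can be arbitrarily small.

*Factorization reverses the outcome.* The ansatz $p^i_{xy}=c_{xy}p^i_x$ of Ref. [2] gives, for $p_x=p_x^1$,

$$\frac d{dt}\ln\frac{p_x}{1-p_x}=\sum_yc_{xy}c_{yx}(ap_y+b).$$

Start this system from the marginals of the same random state. With high probability all $p_x(0)=1/2+o(1)<p_*$, so every $p_x$ decreases forever. Each agent with $\int_0^\infty\sum_yc_{xy}c_{yx}\,dt=\infty$ then converges to action 2. The factorized equations select risk dominance, whereas Eq. (1) selects efficiency.

*Some tail condition is needed.* If instead all $q^1_{xy}-q^2_{xy}$ start below $\ln[p_*/(1-p_*)]$, they all decrease forever. So (A2) cannot simply be dropped.

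## IV. Learning with exploration

We now take Dirichlet initial conditions. The assumption on the game can then be weakened: $(1,1)$ need only be a strict equilibrium that uniquely maximizes the total payoff. That is,

$$a_{11}>a_{i1}\quad(i\ne1),\qquad2a_{11}>a_{ij}+a_{ji}\quad((i,j)\ne(1,1)). \tag{7}$$

Define

$$T_c=\frac{a_{11}}{2\mu}\,\frac{\ln n}{n\ln\ln n}.$$

**Theorem 3.** *Assume Eq. (7) and Dirichlet initial conditions, and let $T/T_c\to\gamma\in[0,\infty]$.*

*(i) If $\gamma<1$, the race is sharp and pairs form at time*

$$t_*=ns_*=\frac{2\mu n}{a_{11}\ln n}\cdot\frac1\gamma\ln\frac1{1-\gamma},$$

*where the last factor is $1$ for $\gamma=0$. Almost every agent $x$ has a partner $y$ such that $p^1_{xy}$ and $p^1_{yx}$ have lower limit at least $1-e^{-c/T}$ as $t\to\infty$.*

*(ii) If $\gamma>1$, almost every agent has $\max_yc_{xy}=O(\ln n/n)$ at all times. For all sufficiently large $t$, it has $p^i_{xy}=(1+o(1))/(mn)$ for every $y$ and $i$.*

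This threshold is not a local bifurcation. At a rest point with $c_{xy}=1/(n-1)$, the Jacobian of Eq. (1) is $-T$ times the identity plus a matrix with absolute row sums at most $2a_+/(n-1)$. The uniform network is therefore stable once $T>2a_+/(n-1)$. Between that rate and $T_c$ it is stable, but typical initial conditions do not reach it.

*Proof.* Put $\chi=a_{11}/(2\mu)$, and let $N=|X|+|Y|$ be the total weight of a link. If both normalizers are at least $z$, then Jensen's inequality and Eq. (7) give

$$N'\le\frac{X^{\mathsf T}(A+A^{\mathsf T})Y}z-\theta N\ln\frac N{2m}\le\frac{a_{11}}{2z}N^2-\theta N\ln\frac N{2m}. \tag{8}$$

For fixed $\lambda>0$, the Gamma tails give

$$P(N(0)>\lambda\ell)=n^{-\lambda+o(1)},\qquad P\big(2\min(X_1(0),Y_1(0))>\lambda\ell\big)=n^{-\lambda+o(1)}. \tag{9}$$

*Sharpness for $\gamma<1$.* Here $\theta=(\gamma+o(1))\chi\ell/\ln\ell$. Consider the scalar equation

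$$w'=k\chi w^2-\theta w\ln(w/C_0),\qquad w(0)=\lambda\ell, \tag{10}$$

with constants $C_0>0$ and $k\lambda>\gamma$. Substitute $w=\ell v/k$ in the integral for the elapsed time. By dominated convergence, the solution increases and reaches $R\ell$, for fixed $R\in(\lambda,\infty]$, at time

$$\frac{1+o(1)}{\chi\ell}\int_{k\lambda}^{kR}\frac{dv}{v(v-\gamma)}. \tag{11}$$

The same holds if $k$ is replaced by $k+o(1)$. For $k=\lambda=1$ and $R=\infty$, this time is $(1+o(1))s_*$.

For $s=O(1/\ell)$ we have $\theta s\to0$ and $\bar z=\mu+o(1)$. On a free link, $N$ is then a subsolution of Eq. (10) with $k=1+o(1)$ and $C_0=2m$. By Eq. (2), $2\min(X_1,Y_1)$ is a supersolution with $k=1-o(1)$ and $C_0=2$. Taking $\lambda$ slightly above $1$ in the first comparison and slightly below $1$ in the second, Eqs. (9) and (11) show that the race is sharp at $s_*$.

*Efficiency for $\gamma<1$.* Take a closed link, and define alignment as in Sec. III B.

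Suppose first that at some time $s\le s_e$ the link is aligned and $|X|,|Y|\ge\ell/4$. By (F1), both totals remain at least $(\ell/4m)^{\rho(s_e)}\ge c\ell$ up to $s_e$, because $\theta s_e\ln\ell=O(1)$. By (a) and (c), $c_{xy},c_{yx}\ge c\ell/n\gg T$ at all later times. Equation (5) then prevents any difference from falling below $K$. After $s_e$, it gives $\liminf\Delta\ge\nu/(2T)$. Together with (c),

$$\limsup_{t\to\infty}(1-p^1_{xy})\le ne^{-a_0/4T}+me^{-\nu/2T}\le e^{-c/T},$$

and the same holds for $p^1_{yx}$.

Otherwise, whenever $s\le s_e$ and $N\ge\ell$, either the link is unaligned or $|X||Y|\le3N^2/16$. In both cases the second inequality in Eq. (8) improves by a constant factor. By (F3), while $N\ge\ell$ it is a subsolution of Eq. (10) with a fixed $k\in(\gamma,1)$.

Choose $\lambda>1$ with $k\lambda<1$. If $N(0)\le\lambda\ell$, then Eq. (11) gives $N(s_e)=O(\ell)$, contradicting (b). So $N(0)>\lambda\ell$, and by Eq. (9) there are only $o(n)$ such links with high probability. This proves (i).

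*The case $\gamma>1$.* Choose $k,\lambda>1$ with $k\lambda<\gamma$. By Eq. (9), almost every agent has $N(0)\le\lambda\ell$ on all its links. Consider such a link.

Put $z_0=\sum_iE\min(\xi^i,1)$ and $c_1=z_0/(4\mu)$. By (F3), all normalizers are at least $z_0/2$ at all times. They are also at least $\mu/k$ for $s\le\eta/\theta$, if $\eta>0$ is a small enough constant.

During this initial period, Eq. (8) gives, for $c_1\ell\le N\le\lambda\ell$,

$$N'/N\le k\lambda\chi\ell-\theta\ln(c_1\ell/2m)\le-c\,\theta\ln\ell .$$

Hence $N\le c_1\ell$ by the end of the period. At all times,

$$N'/N\le a_{11}N/z_0-\theta\ln(N/2m).$$

The right side is convex in $N$ and is negative at $N=4m$ and at $N=c_1\ell$. So $N$ never exceeds $\lambda\ell$, and is eventually at most $4m$.

It follows that $c_{xy}=O(\ell/n)$ always, and that the reward term in Eq. (1) is eventually $O(1/n)$. Therefore $0\le\liminf q^i_{xy}\le\limsup q^i_{xy}\le C/\theta=o(1)$. This proves (ii). ∎

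## V. Discussion

We have found the typical outcome of joint learning of links and actions in a large population. The network condenses into pairs, and the pairs play efficiently. Among $n$ candidates, an agent finds a few with whom the initial inclinations happen to be favorable, and the efficient links among them grow fastest. Because the initial weights have thin tails, a constant advantage in speed wins almost every race. The role of lucky encounters recalls Ref. [9], but here there is no imitation or mutation, and the only randomness is in the initial condition.

The results have limits. They are asymptotic in $n$, give no rate, and do not describe the remaining $o(n)$ agents. Nonnegative payoffs are needed for the comparison principle. We have also not proved pair formation for the factorized equations with evolving actions, where a change of action can accelerate all of an agent's links at once. Counting near-ties suggests that only about $\ln^2n$ stars with three agents form from uniform initial conditions at $T=0$. We leave this as a conjecture.

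## Appendix A: Explosion times of free links

Assume that the race is sharp at $s_*$. Fix $L>1$ and put

$$s_L=\inf\{s:\Lambda(s)\ge L\}=(1+o(1))s_*,\qquad\kappa=s_*^5,\quad\delta=s_*^7,\quad H=s_*^{-10}.$$

Then $H$ and $1/\delta$ are $n^{o(1)}$, $\ell=O(1/s_*)$, and $\theta=o(1/s_*)$. On $[0,3s_*]$ we have $\rho=1-o(1)$ and $\bar z=\mu+o(1)$.

Call a link *regular* if its initial log-weights lie in $[-\ell^2,\ell^2]$. By (A3), a link is irregular with probability $O(e^{-c\ell^2})$. So with high probability all links are regular.

**Lemma 1.** *Consider a regular link, a shift $|u|\le1$, and a time $s\le2s_*$.*

*(i) If $\tau_e(u)\ge s+\delta$, all weights of the shifted free link are at most $H$ on $[0,s]$.*

*(ii) If $\tau_e(u)\le(1+\kappa)s$ and $s_*^2\le\epsilon\le1$, then $\tau_e(u+\epsilon)\le s$.*

*Proof.* (i) Suppose $X_i>H$ at a time $s_0\le s$. By (F1), $X_i\ge H/2$ on $[s_0,s_0+\delta]$, since $\theta\delta\ln H\to0$. From time $s_0+\delta/2$ on,

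$$(\ln Y_i)/\rho\ge-2\ell^2+cH\delta\ge c\,s_*^{-3},$$

so $Y_i\ge H$. Then $w=\min(X_i,Y_i)\ge H/2$ satisfies $w'\ge cw^2-\theta w\ln w\ge cw^2/2$. It explodes within time $C/H<\delta/2$, a contradiction.

(ii) The variables $r=q/\rho$ are nondecreasing and at least $-2\ell^2$. They solve the cooperative system

$$r_i'=\frac1{\rho\bar z}\sum_ja_{ij}e^{\rho r_j},$$

where $i$ and $j$ refer to opposite ends of the link. For $s\le2s_*$, put $s_1=(1+\kappa)s$ and $\hat r(s)=r(s_1)+\epsilon$. Compare each nonzero term of $\hat r_i'(s)$ with the corresponding term of the vector field at $(s,\hat r)$. The logarithm of their ratio is

$$\ln(1+\kappa)+\ln\frac{\rho(s)\bar z(s)}{\rho(s_1)\bar z(s_1)}+\big(\rho(s_1)-\rho(s)\big)\hat r_j-\rho(s_1)\epsilon\le C\kappa\ell^2-\frac\epsilon2<0 .$$

Here we used $|(\ln\rho\bar z)'|\le C(1+\theta)$ and $0\le\rho(s)-\rho(s_1)\le\kappa$. Thus $\hat r$ is a subsolution that starts with shift $u+\epsilon$ and explodes at $\tau_e(u)/(1+\kappa)$. ∎

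**Lemma 2.** *Uniformly in $s$ and $|u|\le1$,*

$$\Lambda_u(s)\le e^{C|u|\ell}\Lambda(s)+o(1),\qquad\Lambda(s)\le e^{C|u|\ell}\Lambda_u(s)+o(1).$$

*Proof.* By (A3), outside an event of probability $o(1/n)$, each initial log-weight $q$ of a link has $\sup_{|v|\le1}|V_i'(q+v)|\le C\ell$. There, shifting all $2m$ coordinates by $\pm u$ changes their joint density by a factor of at most $e^{2mC|u|\ell}$. Both bounds follow by a change of variables. ∎

Given $\epsilon$ with $s_*^2\le\epsilon=o(s_*)$, assign to each link the *window*

$$I_e=[\tau_e(\epsilon)-\delta,\ \tau_e(-\epsilon)+\delta],$$

which contains $\tau_e$.

**Lemma 3.** *We have $\Lambda(s_L)\to L$ and $\omega:=n\sup_{s\le s_L}P(s\in I_e)\to0$.*

*Proof.* Note that $\epsilon\ell\to0$. By Lemmas 1(ii) and 2,

$$L\le\Lambda(s_L)\le\Lambda_\epsilon\big(s_L/(1+\kappa)\big)+o(1)\le L+o(1).$$

For $s<s_*/2$, we have $nP(s\in I_e)\le\Lambda_\epsilon(2s_*/3)=o(1)$. For $s_*/2\le s\le s_L$, we have $\delta\ll\kappa s$. Lemma 1(ii) then shows that a regular link with $s\in I_e$ has $\tau_e(2\epsilon)\le s<\tau_e(-2\epsilon)$. Hence

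$$nP(s\in I_e)\le\Lambda_{2\epsilon}(s)-\Lambda_{-2\epsilon}(s)+o(1)=o(1)$$

by Lemma 2. ∎

## Appendix B: Control of the normalizers

Let $F$ be a function of polynomial growth of the initial weights of a link. For fixed $x$, the links at $x$ are independent. The usual moment bound for independent sums shows that $n^{-1}\sum_yF$ is within $n^{-2/5}$ of $EF$, except with probability $O(n^{-k})$ for every $k$. Such estimates therefore hold for all $x$ simultaneously.

Apply this to $\sum_i(\xi^i_{xy})^\rho$ on a grid of $\rho\in[0,1]$ with mesh $1/n$. With high probability, the derivatives of all these summands in $\rho$ are at most $n^{1/2}$. Hence

$$\Big|\frac1n\sum_{y,i}(\xi^i_{xy})^\rho-\sum_iE(\xi^i)^\rho\Big|\le n^{-1/3}\qquad\text{for all }x\text{ and }\rho\in[0,1]. \tag{B1}$$

Together with (F1), this proves (F3), for any $T$.

Now assume again that the race is sharp. Let $N_{xy}$ be the initial total weight of the link, and write $\xi_{xy}=(\xi^i_{xy})_i$. With high probability, for all $x$,

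$$\frac1n\sum_yN_{xy}^{30}\le C,\qquad\frac1n\sum_y\xi_{xy}^{\mathsf T}A\xi_{yx}=\beta\mu+o(1). \tag{B2}$$

Define the truncated normalizer

$$\tilde z_x=\frac1n\sum_{y,i}\min(W^i_{xy},2H)\le z_x .$$

**Lemma 4.** *There is a deterministic $\epsilon$ with $s_*^2\le\epsilon=o(s_*)$ such that, with high probability,*

$$e^{-\epsilon/4}\bar z(s)\le\tilde z_x(s)\le e^{\epsilon/4}\bar z(s)\qquad\text{for all }x\text{ and }s\le s_L .$$

*Proof.* Put $B=s_*^{-1/2}$, and first consider a link with $N_{xy}\le B$. By (F3), the maximum $w$ of $1$ and its weights satisfies $w'\le Cw^2$. So its weights stay below $2B$ on $[0,2s_*]$. Integrating Eq. (2),

$$X_i(s)=X_i(0)^{\rho(s)}\exp\int_0^s\rho(s-r)\frac{(AY(r))_i}{z_y(r)}\,dr .$$

The integral is $O(Bs_*)=o(1)$. Also $|\xi^\rho-\xi|\le C(1-\rho)(1+\xi^2)$ for $1/2\le\rho\le1$. Thus every weight differs from its initial value by $o(1)(1+N_{xy}^2)$. Expanding the exponential gives

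$$W_{xy}(s)=\sum_i(\xi^i_{xy})^{\rho(s)}+\xi_{xy}^{\mathsf T}A\xi_{yx}\int_0^s\frac{dr}{z_y(r)}+o(s_*)(1+N_{xy}^4).$$

By Eq. (B2), the links with $N_{xy}>B$ contribute at most $C(HB^{-30}+B^{-28})=O(s_*^5)$ to $\tilde z_x$, and to the averages over $y$ of the two main terms. Using Eq. (B1), we obtain for $s\le2s_*$

$$\tilde z_x(s)=\sum_iE(\xi^i)^{\rho(s)}+\frac1n\sum_y\xi_{xy}^{\mathsf T}A\xi_{yx}\int_0^s\frac{dr}{z_y(r)}+o(s_*). \tag{B3}$$

Since $z_y\ge\mu-o(1)$ by (F3), this gives $\tilde z_x\le\bar z+o(s_*)$.

For the lower bound, fix a small $\eta>0$. By (F3), all normalizers are at least $e^{-u/2}\bar z$ on $[0,2s_*]$, with $u=Cs_*$. So by (F2), every link lies below its free link with shift $u$.

Since $u\ell=O(1)$, Lemma 2 and sharpness give $\Lambda_u((1-\eta)s_*)\to0$. By Lemma 1(i), almost every agent $y$ therefore has all its weights at most $H$ up to time $(1-2\eta)s_*$. As $\eta$ is arbitrary, this proves the last assertion of the Proposition.

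For these agents, $z_y=\tilde z_y\le\mu+o(1)$ during that period. The other $o(n)$ agents contribute $o(1)$ to the second average in Eq. (B2), by the Cauchy–Schwarz inequality. Equation (B3) now yields

$$\tilde z_x(s)\ge\bar z(s)-3\beta\eta s_*-o(s_*)\qquad\text{for }s\le(1+\eta)s_* .$$

Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

## Appendix C: Proof of the Proposition

Take $\epsilon$ from Lemma 4. Lemmas 5 and 6 are deterministic statements on the event that all links are regular and that (F3) and the bounds of Lemma 4 hold. Write $s_e=\tau_e(-\epsilon)+\delta$ for the right end of $I_e$.

### 1. Closing one link

**Lemma 5.** *Let $s_e\le s_L$. Suppose that for each endpoint $x$ of $e$ and each agent $v\notin e$:*

*(H1) $W^i_{xv}\le2H$ for all $i$ and all $s\le s_e$;*

*(H2) either $W^i_{vx}(s_e)\le H$ for all $i$, or $c_{vx}\le n^{-1/2}$ for all $s\ge s_e$.*

*Then $e$ is closed. Whenever the first alternative of (H2) holds, $W^i_{vx}\le2H$ for all $i$ and all $s\ge s_e$.*

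*Proof.* Write $e=\{x,y\}$. By (H1), $Z_x-W_{xy}\le n\tilde z_x\le2\mu n$ up to time $s_e$, and likewise at $y$. This is (a).

Suppose that no weight of $e$ exceeds $\sqrt n$ before $\tau_e(-\epsilon)$. Then $z_x\le\tilde z_x+mn^{-1/2}\le e^{\epsilon/2}\bar z$ up to that time, and likewise at $y$. By (F2), the link lies above a free link that explodes, which is impossible.

So some weight, say $W^i_{xy}$, exceeds $\sqrt n$ before time $s_e-\delta$. By (F1) it stays above $n^{0.49}$ until $s_e$. Hence $c_{xy}\ge n^{-0.6}$ on $[s_e-\delta,s_e]$.

Put $\bar q_{xy}=m^{-1}\sum_iq^i_{xy}$. Then $W_{xy}\ge me^{\bar q_{xy}}$, and Eq. (1) gives

$$\frac{d\bar q_{xy}}{dt}\ge a_0c_{yx}-T\bar q_{xy},\qquad\text{that is,}\qquad(\bar q_{xy}/\rho)'\ge na_0c_{yx}/\rho. \tag{C1}$$

The same holds with $x$ and $y$ exchanged, and both $\bar q/\rho$ start above $-\ell^2$. Recall that $\delta=n^{-o(1)}$, and divide $[s_e-\delta,s_e]$ into thirds. By Eq. (C1) and (a):

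- From the end of the first third, $\bar q_{yx}\ge n^{0.3}$, so $c_{yx}\ge1/2$.
- From the end of the second third, $\bar q_{xy}\ge n^{0.9}$, so $c_{xy}\ge1/2$.
- At $s_e$, we also have $\bar q_{yx}\ge n^{0.9}$.

This proves (b).

Now return to the time variable $t$ and put $t_0=ns_e$. Consider the gaps $G=\bar q_{xy}-q^j_{xv}$, for all $j$ and $v\notin e$, together with the corresponding gaps at $y$. At $t_0$ they all exceed $n^{0.8}$. Let $t_1$ be the first later time at which a gap falls to $n^{0.7}$, or a weight covered by the first alternative of (H2) reaches $2H$.

On $[t_0,t_1)$ we have $c_{xv},c_{yv}\le e^{-\min G}$, so $c_{xy},c_{yx}\ge3/4$. We also have $c_{vx},c_{vy}\le n^{-1/2}$ under either alternative, using (F3) in the first. Hence every gap satisfies

$$\dot G\ge\tfrac34a_0-a_+n^{-1/2}-TG\ge\tfrac12a_0-TG .$$

It follows that $G\ge g(t)$. Moreover $g(t)\ge n^{0.8}$, because $T\le n^{-1+o(1)}$. For a weight covered by the first alternative, Eq. (1) now gives

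$$q^i_{vx}(t)\le\ln H+a_+\int_{t_0}^te^{-T(t-r)}e^{-g(r)}\,dr\le\ln H+Ce^{-n^{0.8}}+CT^{-1}e^{-a_0/4T},$$

where the last term is absent if $T=0$. The right side is $\ln H+o(1)$. Thus $t_1=\infty$, which proves (c) and the final assertion. ∎

### 2. Following the greedy matching

Two distinct links are *adjacent* if they share an agent. A link is *tied* if its window meets the window of an adjacent link. A *descending chain* from $e$ is a sequence $e=e_0,\dots,e_k$, with $k\ge0$, in which consecutive links are adjacent and $\tau$ strictly decreases.

Call $e$ *clean* if $s_e\le s_L$ and no descending chain from $e$ contains a tied link. Along a descending chain from a clean link, the windows are disjoint and decreasing, and every link is clean.

**Lemma 6.** *Every clean link of $M$ is closed.*

*Proof.* Let $e$ be clean, and let $h$ be adjacent to $e$ with $\tau_h>\tau_e$. Since $e$ is not tied, $\tau_h(\epsilon)>s_e+\delta$. Lemma 4, (F2) and Lemma 1(i) give:

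$$\text{all weights of }h\text{ are at most }H\text{ on }[0,s_e]. \tag{C2}$$

We show, by induction on $\tau_e$, that each clean $e\in M$ satisfies the hypotheses of Lemma 5. Let $h=\{x,v\}$ with $x\in e$ and $v\notin e$. If $\tau_h>\tau_e$, then Eq. (C2) gives (H1) and the first alternative of (H2).

Otherwise $\tau_h<\tau_e$, and $h$ was rejected by the greedy rule because of an earlier link $f\in M$. This link contains $v$, since $e$ is the only link of $M$ at $x$. The link $h$ is not tied, so $e,h,f$ is a descending chain. Hence $f$ is clean and $s_f<s_e$.

By induction, Lemma 5 applies to $f$. By Eq. (C2) for $f$, the weights $W^i_{xv}$ are at most $H$ up to time $s_f$. By the final assertion of Lemma 5, they are at most $2H$ afterwards. This is (H1). Property (c) for $f$ gives $c_{vx}\le ne^{-n^{0.8}}$ after $s_f$, which is the second alternative of (H2). ∎

### 3. Counting the exceptions

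We first show that the expected number of links with $\tau_e\le s_L$ that are not clean is $o(n)$. Counting descending chains in this way is a standard device for random greedy algorithms [14].

The links with $\tau_e\le s_L<s_e$ have $s_L\in I_e$, so their expected number is at most $n\omega$. For any other link in question, take a shortest descending chain $e_0,\dots,e_k$ from $e$ to a tied link $f=e_k$. The earlier links of the chain are not tied, so $s_f\le s_L$. Let $h$ be a link adjacent to $f$ whose window meets $I_f$. Then $h$ is itself tied, so it is not among $e_0,\dots,e_{k-1}$.

There are at most $n^2(2n)^{k+1}$ choices of $(e_0,\dots,e_k,h)$. Fix one. The times of $e_0,\dots,e_{k-1}$ are at most $s_L$ and in decreasing order with probability at most $(\Lambda(s_L)/n)^k/k!$.

Independently of this, one of $I_f,I_h$ must contain the left endpoint of the other, and that endpoint is at most $s_L$. A given window has its left endpoint at most $s_L$ with probability at most $(\Lambda(s_L)+\omega)/n$. So this event has probability at most $2(\Lambda(s_L)+\omega)\omega/n^2$.

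Summing over $k$ and using Lemma 3, the expected count is at most

$$n\omega+4n\omega\,(\Lambda(s_L)+\omega)\,e^{2\Lambda(s_L)}=o(n).$$

Next consider the agents not covered by links of $M$ with $\tau_e\le s_L$. No link between two of them has $\tau_e\le s_L$. The probability that some set of $j=\lceil2n/\sqrt L\rceil$ agents has this property is at most

$$2^n\exp\Big[-\frac Ln\binom j2\Big]\to0 .$$

By Lemma 6, with high probability all but $(2/\sqrt L+o(1))n$ agents therefore belong to closed links of $M$. These links have $\tau_e\le s_e\le s_L=(1+o(1))s_*$. By sharpness, only $o(n)$ links have $\tau_e\le(1-\eta)s_*$, for any fixed $\eta>0$. Letting $L\to\infty$ and $\eta\to0$ sufficiently slowly proves the Proposition. ∎
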